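# Pattern classification with neural networks whose weights may be large: the sample complexity of staying far from the decision boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperplane that stays at distance $\gamma$ from training examples in the unit ball generalizes from about $1/\gamma^2$ examples, in any dimension. We study what the same distance guarantees for a neural network when nothing is assumed about its weights. The networks have fixed depth, width $k$, and threshold or rectified linear units. For inputs in a Euclidean unit ball of sufficiently high dimension and $\gamma\le1/8$, we obtain three answers, stated here without logarithmic factors. First, $k^3+k^2/\gamma^2$ examples are necessary and sufficient to ensure that every network that classifies them correctly at distance $\gamma$ generalizes. Second, a random projection of the first layer after training reduces this to $k^2/\gamma^2$, and with three or more layers every learning algorithm needs $k^{2-o(1)}/\gamma^2$ examples. Third, for a majority vote of $k$ threshold units and $\gamma\le k^{-1/2}$, the optimal sample complexity is $k^{3/2}/\gamma^2$. Thus the distance to the decision boundary replaces both the input dimension and the size of the weights, but it does so at a price that is superlinear in the width and depends on the architecture.

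**Index Terms** — neural networks, input-space margin, sample complexity, random projection, committee machines.

## 1 Introduction

Bartlett [4] gave two explanations for the generalization of classifiers with many parameters. One applies to a neural network whose weights are small and whose outputs on the training examples are far from zero. The other [4, Corollary 14] applies to any classifier whose decision boundary is far from the training examples. For linear classifiers the two conditions coincide, and they give Vapnik's dimension-free bound [22].

The first explanation has been developed extensively (see, for example, [9, 14, 19]). The second has the attraction that it refers only to the classifier, and not to the weights that happen to represent it. It is also the aim of large-margin training methods for deep networks [11]. But Bartlett's bound, like its successors for neural networks [20], is proportional to a covering number of the input set. For the unit ball of $\mathbb R^n$ this is about $\gamma^{-n}$.

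This paper joins the two settings. We ask how many examples are needed when the classifier is a network of width $k$, its weights are arbitrary, and its decision boundary is at distance $\gamma$ from the examples.

There is a natural guess. A network has about $kn$ first-layer parameters, and for a single unit the margin replaces $n$ by $1/\gamma^2$, which suggests $k/\gamma^2$. The law of robustness of Bubeck and Sellke [6] points to the same answer for isoperimetric distributions, with the Lipschitz constant in the role of $1/\gamma$. We show that the guess fails for general distributions, and find what replaces it. The following statements concern threshold or rectified linear networks of fixed depth, in sufficiently high dimension, with $\gamma\le1/8$. They ignore logarithmic factors and the dependence on accuracy.

1. A bound that holds for all networks simultaneously, as Bartlett's does, requires $k^3+k^2/\gamma^2$ examples, and that many suffice. This is so at every depth from two upward.
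2. The term $k^3$ disappears if the first-layer weights are randomly projected after training. With three or more layers, no algorithm improves on the resulting $k^2/\gamma^2$ by more than a factor $k^{o(1)}$.
3. For a majority vote of $k$ threshold units and $\gamma\le k^{-1/2}$, the best algorithm needs $k^{3/2}/\gamma^2$ examples.

To our knowledge, none of these rates had been determined. One case is left open: for two-layer threshold networks with arbitrary real output weights, we only locate the optimal exponent of $k$ between $3/2$ and $2$.

### 1.1 Outline of the paper

Section 2 proves the upper bounds in the first two statements, with a refinement for networks that have few linear regions near the examples. Section 3 shows that the uniform bound is tight. Section 4 studies the best possible learning algorithm, for three or more layers in Section 4.1 and for majority votes in Section 4.2. Section 5 collects the consequences, and Section 6 lists open problems.

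## 2 Bounds on Misclassification Probability

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B(x,\gamma)$ for an open ball. The letters $c$ and $C$ denote positive universal constants that may change from line to line, and "$k$ is large" means that $k$ exceeds such a constant. We take $\mathrm{sgn}(0)=1$ and ignore measurability.

Let $G(n,k,\ell)$ be the class of classifiers on $\mathbb R^n$ computed by networks with $\ell-1\ge1$ hidden layers of at most $k$ units each. A hidden unit applies $\sigma$ to an arbitrary affine function of the previous layer. Either $\sigma=\mathrm{sgn}$ throughout (threshold networks) or $\sigma(t)=\max(t,0)$ throughout (rectified networks), and results about $G(n,k,\ell)$ hold for both choices. The output unit applies $\mathrm{sgn}$. The *state* of a unit records whether its affine input is nonnegative, and the *activation pattern* is the list of the states of all units, including the output. There are at most $\ell k$ units. We assume $n\ge k\ge2$, $0<\gamma\le1$ and $0<\delta<1/2$.

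The *margin* of a classifier $g$ at an example $(x,y)$ is
$$\mathrm{mar}_g(x,y)=\inf\{|x'-x| : x'\in\mathbb R^n,\ g(x')\ne y\}.$$
It is at least $\gamma$ precisely when $g=y$ on $B(x,\gamma)$. Let $P$ be a distribution on examples with $|x|\le1$ and $y\in\{-1,1\}$, and let $S$ consist of $m$ independent draws from $P$. Write $\mathrm{er}_P(g)=P\{g(x)\neq y\}$, and let $\hat{\mathrm{er}}^\gamma_S(g)$ be the proportion of examples in $S$ with margin less than $\gamma$. Our bounds have the form
$$\mathrm{er}_P(g)\le \hat e+\sqrt{\hat e\,\eta}+\eta,\qquad \eta=\frac{4\,(d+\ln(4/\delta))}{m}.\tag{1}$$
For comparison, the usual count of dichotomies [5] gives (1) for all $g\in G(n,k,\ell)$, with probability at least $1-\delta$, when $\hat e$ is the training error and
$$d=C\ell\,(kn+\ell k^2)\ln(\ell km).\tag{2}$$

**Theorem 1** *With probability at least $1-\delta$, every $g\in G(n,k,\ell)$ satisfies (1) with $\hat e=\hat{\mathrm{er}}^\gamma_S(g)$ and*
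$$d=C\,(k+\ln m)\left(\frac{k}{\gamma^2}+\ell^2k^2\right).$$

The next theorem removes the cubic term by modifying the trained network. For $1\le t<k$, call an example $(x,y)$ *$(\gamma,t)$-stable* for a network if its margin is at least $\gamma$ and at most $e^t$ activation patterns occur in $B(x,\gamma)$. For $t=k$ we require only the margin.

**Theorem 2** *Fix $1\le t\le k$ and put $r=\lceil C(t+\ln(\ell km/\delta))/\gamma^2\rceil$. Let a network $g\in G(n,k,\ell)$ be chosen from $S$ by any rule. Independently, let $R$ be an $r\times n$ matrix of independent $N(0,1/r)$ entries. With probability at least $1-2\delta$, the network $g_R(x)=g(R^\top Rx)$ satisfies (1), where $\hat e$ is the proportion of training examples that are not $(\gamma,t)$-stable for $g$, and*
$$d=C\ell\,(kr+\ell k^2)\ln(\ell km).$$

So the input dimension in (2) is replaced by roughly $k/\gamma^2$, or by $t/\gamma^2$ when the network is locally simple.

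The use of random projections to exploit the distance to a decision boundary is due to Arriaga and Vempala [2]. Gottlieb *et al.* [15] studied this distance for convex polytopes. The work closest to Theorem 2 is that of Chandrasekaran *et al.* [7], who used random projections to learn concepts that depend on few directions, in a smoothed model that covers margins. In view of these papers, the case $t=k$ is the easiest of our results. Ashlagi *et al.* [3] studied margins in general metric and Banach spaces.

A projection argument does not prove Theorem 1, because it can erase mistakes that the original network makes on test examples. We use a covering argument, based on two known results.

**Lemma 3 ([4], Theorem 6)** *Let $H$ be a class of $[0,\gamma]$-valued functions of an example. Suppose that on any $2m$ examples there are at most $e^d$ vectors such that every $h\in H$ is at $\ell_\infty$ distance less than $\gamma/4$ from one of them. Then with probability at least $1-\delta$, for every $h\in H$, the probability $P\{h<\gamma/2\}$ is at most the right side of (1), where $\hat e$ is the proportion of training examples with $h<\gamma$.*

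This is the cited theorem applied to the functions $h-\gamma/2$, with margin $\gamma/2$ and all labels equal to $1$.

**Lemma 4 ([24, 13])** *A list of $N$ polynomials of degree at most $q\ge1$ in $p$ real variables takes at most $(8eqN)^p$ sign vectors in $\{-1,0,1\}^N$.*

Every $g\in G(n,k,\ell)$ can be written $g(x)=g_0(Ux)$, where $g_0\in G(k,k,\ell)$ and the $k$ rows of $U$ are orthonormal, with a span that contains the first-layer weight vectors. Then
$$\mathrm{mar}_g(x,y)=\mathrm{mar}_{g_0}(Ux,y).\tag{3}$$
We treat $U$ and $g_0$ separately. Fix a set $\mathcal U$ of at most $5^k$ unit vectors with $\max_{u\in\mathcal U}\langle u,v\rangle\ge|v|/2$ for all $v\in\mathbb R^k$. The cover of $U$ comes from a perceptron argument, as in [26].

**Lemma 5** *Given $x_1,\dots,x_{2m}$ in the unit ball and $\epsilon>0$, there are at most $(2m5^k+1)^{4k/\epsilon^2}$ matrices $A$ such that every $U$ as above has $\max_i|Ux_i-Ax_i|\le\epsilon$ for one of them.*

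**Proof:** Start from $A=0$. While some $i$ has $|(U-A)x_i|>\epsilon$, choose $u\in\mathcal U$ with $\langle u,(U-A)x_i\rangle\ge\epsilon/2$ and add $(\epsilon/2)ux_i^\top$ to $A$. This decreases the squared Frobenius norm of $U-A$ by at least $\epsilon^2/4$. Its initial value is $k$, so there are at most $4k/\epsilon^2$ steps, each specified by a pair $(i,u)$. □

**Lemma 6** *Fix examples $(z_i,y_i)\in\mathbb R^k\times\{-1,1\}$, $i\le2m$. As $g_0$ ranges over $G(k,k,\ell)$, the statements $\mathrm{mar}_{g_0}(z_i,y_i)<j\gamma/8$, for $i\le 2m$ and $j=1,\dots,8$, take at most $\exp(C\ell^2k^2(k+\ln m))$ combinations of truth values.*

**Proof:** Fix an activation pattern. The inputs that produce it form a region defined by at most $\ell k$ strict or weak linear inequalities. Their coefficients are polynomials of degree at most $\ell$ in the $O(\ell k^2)$ network parameters.

By Motzkin's transposition theorem, the region is empty exactly when a nonnegative combination of the inequalities is contradictory. The combination can be taken to be supported on a minimal linearly dependent set of normals. By Cramer's rule, emptiness is therefore determined by the signs of the minors of the augmented coefficient matrix.

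Suppose that the region is nonempty. Its closure is defined by the weak inequalities. The point of the closure nearest to $z_i$ is the projection of $z_i$ onto the flat on which some linearly independent set of the inequalities, possibly empty, is tight. So the distance is less than $j\gamma/8$ exactly when one of these projections satisfies all the weak inequalities and is at distance less than $j\gamma/8$ from $z_i$. After Gram determinants are cleared, these are sign conditions on polynomials of degree $O(\ell k)$.

The margin is the least distance to a region whose output state disagrees with $y_i$. Over all examples, patterns and subsets we have used $m2^{O(\ell k)}$ polynomials, and Lemma 4 applies. □

**Proof:** (of Theorem 1) Apply Lemma 3 to the functions $h=\min(\gamma,\mathrm{mar}_g)$, which vanish on misclassified examples. The function $\min(\gamma,\mathrm{mar}_{g_0}(\cdot,y))$ is 1-Lipschitz. By (3), replacing $U$ by a matrix $A$ from Lemma 5, with $\epsilon=\gamma/8$, changes $h$ by at most $\gamma/8$ on the $2m$ examples. For each $A$, the truth values in Lemma 6, with $z_i=Ax_i$, determine the new values to within $\gamma/16$. Multiplying the two counts gives the stated $d$. □

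Theorem 2 rests on the fact that a few halfspaces separate a stable example from all points of the other class.

**Lemma 7** *If $(x,y)$ is $(\gamma,t)$-stable for $g$, there are at most $\ell k5^t$ unit vectors $u$ such that every $x'$ with $g(x')\ne y$ has $\langle u,x'-x\rangle\ge\gamma/2$ for one of them.*

**Proof:** If $t=k$, then (3) gives $|U(x'-x)|\ge\gamma$, and the vectors $U^\top u$, $u\in\mathcal U$, suffice.

Otherwise, order the units layer by layer. The inputs that produce a given initial segment of an activation pattern form a convex set. The pattern of $x'$ does not occur in $B(x,\gamma)$, so it has a shortest initial segment that does not occur there. This segment is obtained from one that does occur by changing the last state, so there are at most $\ell ke^t$ possibilities for it. Each defines a convex set disjoint from the ball, and such a set lies in a halfspace $\{x':\langle u,x'-x\rangle\ge\gamma\}$. □

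**Proof:** (of Theorem 2) For $|u|=1$ and $|x|\le1$, the quantity $\langle u,R^\top Rx-x\rangle$ is an average of $r$ independent centred subexponential variables. By Bernstein's inequality it is at least $\gamma/2$ with probability at most $e^{-cr\gamma^2}$. Lemma 7 and a union bound show that, with probability at least $1-\delta$, the network $g_R$ correctly classifies every stable training example. Given $R$, it is a member of $G(r,k,\ell)$ applied to the inputs $Rx$, so the parameter count (2) holds with $r$ in place of $n$. □

## 3 Discussion

Both terms in Theorem 1 are necessary, even with two layers. Call a two-layer threshold network a *committee* if its output weights are $\pm1$. Its offsets and hidden weights are arbitrary.

**Theorem 8** *Let $k$ be large, $\gamma\le1/2$ and $D=k\min(n,\,k^2+k/\gamma^2)$. For every $m$ there is a distribution $P$, with all labels equal to $-1$, such that with probability at least $1/2$ some $g\in G(n,k,\ell)$ has*
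$$\hat{\mathrm{er}}^\gamma_S(g)=0\qquad\text{and}\qquad\mathrm{er}_P(g)\ge c\min(1,D/m).$$
*In the threshold case $g$ can be taken to be a committee.*

At fixed depth this matches the better of Theorem 1 and (2), up to logarithmic factors, in every dimension $n\ge k$. The network in the proof checks an integer program, for which the input supplies a solution. Storing many labels in one real weight is the idea behind bit extraction (see [5]). Here the bits only have to be verified, which needs no depth. We use the following facts in this section and the next.

**Lemma 9 ([18, 21])**

1. *Any set of at least $2^{N/4}$ vectors in $\{-1,1\}^N$ shatters at least $N/30$ coordinates.*
2. *Let $X_i$ be independent positive semidefinite $K\times K$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i\|\le\mu$. Then $\|\sum_iX_i\|\le6\mu$, except with probability at most $K2^{-6\mu/b}$.*

**Proof:** (of Theorem 8) Extra layers can copy the output, so take $\ell=2$. Put $K=\lfloor k/19\rfloor$ and
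$$N=\min\bigl(n-3K,\ \max(K^2,\lfloor K/(240\gamma^2)\rfloor)\bigr).$$
Distribute the indices $i\le N$ as evenly as possible among $K^2$ groups, writing $(\alpha_i,\beta_i)\in\{1,\dots,K\}^2$ for the group of $i$. An input has the form $(a,b,q,v)\in(\mathbb R^K)^3\times\mathbb R^N$. We use the points
$$x_{ij}=(e_{\alpha_i},e_{\beta_i},e_j,e_i),\qquad i\le N,\ j\le K,$$
where the $e$'s are standard basis vectors. They will be halved to fit in the unit ball, so we need margin $2\gamma$.

Given $\phi\in\mathbb R^K$, call $W\in\{-1,1\}^{K\times N}$ *admissible* if the value $\langle\phi,W_i\rangle$ of its $i$th column depends only on the group of $i$. Denote this value by $s_{\alpha_i\beta_i}$, and put $s_{\alpha\beta}=0$ for empty groups. With $z=Wv$, let $\Omega_W$ be the set of inputs that satisfy, for all $\alpha,j\le K$,
$$a_j,b_j,q_j\in\{0,1\},\qquad z_j\in\{-1,1\},\qquad z_j\ge2q_j-1,$$
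$$\Bigl|\langle\phi,z\rangle-\sum_\beta s_{\alpha\beta}b_\beta\Bigr|\le2\|\phi\|_1(1-a_\alpha).$$
These are $4K$ two-value conditions and $3K$ linear inequalities.

A network with $19K$ hidden units outputs $1$ exactly on $\Omega_W$. With threshold units, we count the satisfied conditions, using the fact that $\mathrm{sgn}(t)+\mathrm{sgn}(-t)$ is twice the indicator of $t=0$. This gives a committee. With rectified units, we output the sign of minus the sum of the violations. The distance from a number to a two-point set takes four units.

If $W_{ji}=1$, then $x_{ij}\in\Omega_W$. Suppose that $W_{ji}=-1$, and that $x'\in\Omega_W$ has $|x'-x_{ij}|<2\gamma\le1$. Then $x'$ has the same $a,b,q$ as $x_{ij}$. Hence its vector $z'$ is a sign vector with
$$z'\ne W_i,\qquad\langle\phi,z'\rangle=\langle\phi,W_i\rangle,\qquad|z'-W_i|<2\gamma\|W\|.\tag{4}$$
We show that (4) is impossible for at least $2^{KN/4}$ admissible matrices.

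If $N\le K^2$, take $\phi_j=2^j$. Every matrix is admissible, and $\phi$ distinguishes all sign vectors.

If $N>K^2$, choose the entries of $\phi$ at random from $\{1,\dots,\lceil2^{K/4}\rceil\}$. There are at most $2^{K/5}$ nonzero vectors in $\{-1,0,1\}^K$ with at most $K/40$ nonzero entries, and each is orthogonal to $\phi$ with probability at most $2^{-K/4}$. So we can fix $\phi$ such that distinct sign vectors of equal value have squared distance at least $K/10$. There are at most $2^{K/2}$ possible values.

Independently for each group, draw the value of a uniform sign vector, and then draw the group's columns independently and uniformly among the sign vectors with that value. Each column is marginally uniform, and $W$ has entropy at least $KN/2$ bits. Apply Lemma 9(2) to the contributions of the groups to $WW^\top$, with $b=2N/K$ and $\mu=N$. It gives $\|W\|^2\le6N$ with probability at least $7/8$. If $J$ admissible matrices satisfy this inequality, the entropy is at most $1+\log_2J+KN/8$, so $J\ge2^{KN/4}$. For these matrices $4\gamma^2\|W\|^2\le K/10$, which rules out (4).

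By Lemma 9(1), there are $D'+1$ points, with $D'\ge cD$, on which a network can output $1$ at any chosen subset while giving label $-1$ with the required margin at all the others. Spread mass $\epsilon=\min(1,D'/(4m))$ uniformly over $D'$ of them, and put the rest on the last point. By Markov's inequality, with probability at least $1/2$ at least half of the $D'$ points are absent from the sample. The network that outputs $1$ at those absent points has error at least $\epsilon/2$. □

## 4 Bounds on the Margin Dimension

Theorem 8 concerns the worst network that fits the data. The performance of the best learning algorithm is governed by the following quantity.

**Definition 10** *A set is $\gamma$-shattered by a class $G$ if every labelling of it is achieved by some $g\in G$ with margin at least $\gamma$ at every point. The margin dimension $\mathrm{mdim}_G(\gamma)$ is the largest size of a $\gamma$-shattered subset of the unit ball.*

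This is the dimension LfatV of [4] for the signed distances to the decision boundaries. Suppose that some member of $G$ has margin $\gamma$ almost surely, and that $\mathrm{mdim}_G(\gamma)\ge2$. For $\epsilon\le1/8$, the number of examples that the best algorithm needs to reach error $\epsilon$ with probability $0.99$ is within constant factors of $\mathrm{mdim}_G(\gamma)/\epsilon$. The lower bound is from [10]. The upper bound is the one for partial concept classes [1], whose hypothesis need not belong to $G$.

### 4.1 Three or more layers

**Theorem 11** *For $\ell\ge3$, $\gamma\le1/8$ and $n\ge k/\gamma^2$,*
$$\mathrm{mdim}_{G(n,k,\ell)}(\gamma)\ge\frac{k^{2-o(1)}}{\gamma^2}$$
*as $k\to\infty$, where the term $o(1)$ depends only on $k$.*

The lower bounds in [9, 17] store labels in well-separated first-layer images, and read them with an arbitrary Lipschitz map. Here an ordinary network must do the reading. We use the classical majority decoding of Reed–Muller codes along lines (see [25]). Storing the codewords in the Fourier domain lets one set of units serve every query.

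**Proof:** It suffices to take $\ell=3$. A *step unit* is a nondecreasing $\theta:\mathbb R\to[-1,1]$ that equals $\mathrm{sgn}$ outside $(-1/4,1/4)$. One threshold unit, or two rectified units, provide a step unit, so we may use $k/2$ step units in each layer. Our points have norm $\sqrt2$ and will be halved, so we need margin $2\gamma$.

Let $s=\lfloor\sqrt{\log_2k}\rfloor$, let $p$ be the largest power of two with $72p^{s+2}\le k$, and put $K=p^s$. Then $p$ and $s!$ are $k^{o(1)}$, $K=k^{1-o(1)}$, and $2(s+1)\le p-1$ for large $k$.

Suppose first that $\gamma>1/(18p^2)$. It is then enough to shatter the $\lfloor k/4\rfloor^2$ points $(e_\alpha,e_\beta)$, $\alpha,\beta\le k/4$. Since $2\gamma\le1/4$, the first layer recovers their coordinates $a_\alpha,b_\beta\in\{0,1\}$ exactly. Given labels $y_{\alpha\beta}$, the second layer computes $\theta\bigl(a_\alpha+\sum_{\beta:y_{\alpha\beta}=1}b_\beta-3/2\bigr)$ for each $\alpha$, and the output is the disjunction of these. From now on assume $\gamma\le1/(18p^2)$.

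*The code.* Let $\mathbb F$ be the field with $p$ elements, and let $\chi:\mathbb F\to\{-1,1\}$ be a nontrivial additive character. A codeword is a function $w=\chi\circ\pi$ on $\mathbb F^s$, where $\pi$ is a polynomial of total degree at most $p-2$. Such a polynomial sums to zero on every line, so
$$w(q)=\prod_{\xi\in\Lambda\setminus\{0\}}w(q+\xi)\tag{5}$$
for every $q$ and every line $\Lambda$ through the origin. The polynomials form a space of dimension $M=\binom{p-2+s}{s}\ge(p-1)^s/s!=k^{1-o(1)}$. Hence there is a set $Q$ of $M$ points on which a uniform codeword takes independent uniform values. By interpolation, its values at any $p-1$ points are also independent and uniform.

Identify $\mathbb F^s$ additively with a binary cube, with characters $\chi_\omega$. Let $H$ be the symmetric orthogonal matrix with entries $K^{-1/2}\chi_\omega(\xi)$. By the limited independence, $\mathbb E(Hw)_\omega^{2(s+1)}\le(2s+2)^{s+1}\le p^{s+1}$. Markov's inequality and a union bound give $\|Hw\|_\infty\le p$ with probability at least $1-1/p$. Condition on this event. Then $\|\mathbb Eww^\top\|\le2$, and each restriction to $Q$ has probability at most $2^{1-M}$.

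Let $W$ have $N=\lfloor K/(12(18p\gamma)^2)\rfloor$ independent columns with this distribution. Since $N\ge\lfloor Kp^2/12\rfloor$, Lemma 9(2) shows that with probability at least $1/2$,
$$\|W\|\le\sqrt{12N}\le\frac{\sqrt K}{18p\gamma}.\tag{6}$$
So the matrices that satisfy (6) give at least $2^{(M-1)N-1}$ different labellings $W_i(q)$ of the points $x_{iq}=(e_i,e_q)\in\mathbb R^N\times\mathbb R^K$, with $i\le N$ and $q\in Q$. By Lemma 9(1), these labellings shatter $MN/30=k^{2-o(1)}/\gamma^2$ points. It remains to achieve each of them with margin $2\gamma$.

*The first layer.* Let $\psi(t)=\min(|t|,2p)-p$. Then $\psi(t+p\mu)=\mu t$ whenever $|t|\le p$ and $\mu=\pm1$. Since $\psi$ is 1-Lipschitz and constant outside $[-2p,2p]$, an affine combination $\tilde\psi$ of $36p^2$ step units approximates it uniformly to within $1/(9p)$. On input $(x',x'')$, compute
$$v=\tilde\psi\bigl(HWx'+p\sqrt K\,Hx''\bigr)$$
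coordinatewise. This uses $36p^2K\le k/2$ step units.

With $\psi$ in place of $\tilde\psi$, the value at $x_{iq}$ would be $v_\omega=\chi_\omega(q)(HW_i)_\omega$, and then $(Hv)(\xi)=W_i(q+\xi)$. Therefore, throughout $B(x_{iq},2\gamma)$,
$$|Hv-W_i(q+\cdot)|\le2\gamma\bigl(\|W\|+p\sqrt K\bigr)+\frac{\sqrt K}{9p}\le\frac{\sqrt K}{3p}.\tag{7}$$

*The second layer and the output.* The product of $p-1$ signs is a function of their sum. An affine combination of $p-1$ step units computes this function exactly when the sum is perturbed by at most $1/2$, and always takes values in $[-1,1]$. Apply it to $\sum_{\xi\in\Lambda\setminus\{0\}}(Hv)(\xi)$ for each of the $(K-1)/(p-1)$ lines $\Lambda$ through the origin. This uses $K-1$ step units. The output is the sign of the total.

By (5), a line contributes $W_i(q)$ unless the squared error on it exceeds $1/(4(p-1))$. The punctured lines are disjoint, so by (7) this happens for at most $4(p-1)K/(9p^2)$ lines. That is fewer than half of them, and the output is $W_i(q)$. □

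### 4.2 Committees

Let $\mathrm{Maj}(n,k)$ be the class of committees on $\mathbb R^n$ with at most $k$ hidden units. By repeating units, it includes all two-layer threshold networks whose output weights are integers of total magnitude at most $k$.

**Theorem 12** *For all $n$, $k$ and $\gamma$,*
$$\mathrm{mdim}_{\mathrm{Maj}(n,k)}(\gamma)\le C\left(\frac{k^{3/2}\ln^5k}{\gamma^2}+k^{5/2}\right).$$
*If $k$ is large, $\gamma\le1/\ln^2k$ and $n\ge k/\gamma^2$, then*
$$\mathrm{mdim}_{\mathrm{Maj}(n,k)}(\gamma)\ge\frac{c\,k^{3/2}}{\gamma^2\ln^6k}.$$

The lower bound is the case $E=\lfloor\sqrt k/\ln k\rfloor$ of the next lemma. In its construction, each vote is won by about $\sqrt k$ units, and a small perturbation of the input changes fewer units than that.

**Lemma 13** *Let $k$ be large, $\gamma\le1/\ln^2k$ and $n\ge k/\gamma^2$. For each integer $1\le E\le\sqrt k/\ln k$, some $ckE/(\gamma^2\ln^5k)$ points of the unit ball are $\gamma$-shattered by committees that have at most $(2k)^E$ activation patterns in the $\gamma$-ball around each of the points.*

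**Proof:** Let $K=2^s$ be the largest power of two with $(s+1)K\le k$. Put $L=\ln(4K)$, $M=\lfloor K/(32L^2)\rfloor$ and $\lambda=4\sqrt{L/K}$. For $\omega,q\in\{0,1\}^s$ write $\chi_q(\omega)=(-1)^{\langle\omega,q\rangle}$. Fix a set $Q$ of $M$ values of $q$.

Generate a column $w\in\{-1,1\}^K$ as follows. Draw $Y$ uniformly from $\{-1,1\}^Q$, and condition on the vector $\bar w=\lambda\sum_{q\in Q}Y_q\chi_q$ lying in $[-1,1]^K$. Draw independent signs $w_\omega$ with means $\bar w_\omega$, and condition on
$$Y_q\langle w,\chi_q\rangle\ge2\sqrt K\quad\text{for all }q\in Q.\tag{8}$$
Since $Y_q\langle\bar w,\chi_q\rangle=4\sqrt{KL}$, Hoeffding's inequality shows that each conditioning event has probability at least $1/2$. So each value of $Y$ has final probability at most $2^{2-M}$.

For a unit vector $u$, the sum $\langle u,\bar w\rangle$ has squared coefficients totalling at most $\lambda^2K=16L$, and $\langle u,w-\bar w\rangle$ is subgaussian given $Y$. The conditioning multiplies tail probabilities by at most $4$ and preserves symmetry. Hence $\langle u,w\rangle$ is centred and subgaussian, with variance parameter $CL$.

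Let $W$ have $N=\lfloor cE/(L\gamma)^2\rfloor$ independent such columns, and put $\gamma'=\gamma\sqrt{s+1}$. Take a union bound over the sets $J$ of $E$ rows, and over $1/4$-nets of the unit spheres of $\mathbb R^J$ and $\mathbb R^N$ (see [23]). With probability at least $1/2$, every such submatrix satisfies
$$\|W_J\|^2\le CL(N+EL)\le\frac{E}{4\gamma'^2},\tag{9}$$
provided that $c$ is small and $k$ is large. The matrices that satisfy (9) give at least $2^{(M-2)N-1}$ labellings of the points $x_{iq}=(e_i,q)$, where the label of $x_{iq}$ is the sign $Y_q$ of column $i$. By Lemma 9(1), these labellings shatter $MN/30$ points. The points have norm at most $\sqrt{s+1}$, so we need margin $\gamma'$.

On input $(x',x'')$, let $a_\omega$ be the element of $\{0,\dots,s+1\}$ nearest to $\langle\omega,x''\rangle+(1-(Wx')_\omega)/2$, with ties rounded up. Each $(-1)^{a_\omega}$ is a constant plus an alternating sum of $s+1$ threshold units. So the sign of $f=\sum_\omega(-1)^{a_\omega}$ is a committee, and $f(x_{iq})=\langle W_i,\chi_q\rangle$.

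A perturbation $(\Delta',\Delta'')$ of norm less than $\gamma'$ has $|\langle\omega,\Delta''\rangle|<1/4$. It therefore changes $a_\omega$ only if $|(W\Delta')_\omega|>1/2$. By (9) this happens for fewer than $E\le\sqrt K$ indices $\omega$, so by (8) the sign of $f$ is unchanged. The number of activation patterns in the ball is at most $(K(s+2))^E\le(2k)^E$. □

The lemma also shows that, for threshold networks and $\ln(2k)\le t\le\sqrt k$, the term $kt/\gamma^2$ in Theorem 2 is optimal up to logarithmic factors.

For the upper bound, we show that the output of a known committee can be found from little information about its input. A *measurement* of $z\in\mathbb R^k$ in a direction $v$, $|v|\le1$, with variance $s^2$ returns $\langle v,z\rangle$ plus independent $N(0,s^2)$ noise. Its *cost* is $s^{-2}$.

**Lemma 14** *Let $k$ be large. For every $g\in\mathrm{Maj}(k,k)$ there are a random list of measurements and a decision rule that returns $y$ with probability at least $3/4$ whenever $\mathrm{mar}_g(z,y)\ge\gamma$. The expected total cost is at most $Ck^{3/2}\ln^5k/\gamma^2$. The directions depend only on $g$ and a random seed. The distribution of the seed does not depend on $g$, and the seed alone determines the number of measurements and their variances.*

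Sampling the units estimates a vote only when its majority is large, and a large distance to the boundary need not come with a large majority. The rule therefore moves onto nearby hyperplanes, and each such move increases the majority. If few moves are possible, then few hyperplanes are nearby, and noise does little harm. Moving onto constraints and staying on them is the idea of the walk of Lovett and Meka [16]. The sampling of constraints resembles Clarkson's [8], and the final estimator is of multilevel type [12].

**Proof:** Let $\mathrm{sg}$ be the sign function with $\mathrm{sg}(0)=0$. Away from its hyperplanes, the committee is the sign of a function
$$f(z)=b_0+\sum_{l=1}^k\mathrm{sg}(\langle w_l,z\rangle+b_l)$$
that takes odd integer values there, with $b_0$ an integer and $|b_0|\le k+1$. Call a point of a flat *generic* if it lies on no hyperplane that cuts the flat properly. At any point of a flat, $f$ is the average of its values at two nearby generic points, placed symmetrically about it. So a bound on $f$ at the generic points of a relatively open set holds on the whole set. In particular, $yf\ge1$ on $B=B(z,\gamma)$.

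Put $L=\ln k$, $T=\lceil k^{3/4}\rceil$ and $\kappa^2=\gamma^2/(40L)$. We use repeatedly that a centred normal variable exceeds $\sqrt{10L}$ standard deviations in magnitude with probability at most $2k^{-5}$.

*First stage.* Draw $j_1,\dots,j_T$ independently and uniformly from $\{1,\dots,k\}$. Let $V_t$ be the span of $w_{j_1},\dots,w_{j_t}$, and let $\Pi_t$ be the orthogonal projection onto it. Put $w^t_l=w_l-\Pi_tw_l$, and let $v^t_l$ be its normalization, or zero if $w^t_l=0$. For each $t<T$, measure $z$ in the direction $u_{t+1}=v^t_{j_{t+1}}$, with variance $\kappa^2/(10LT)$, and call the noise $\varepsilon_{t+1}$. These measurements cost $O(L^2k^{3/2}/\gamma^2)$.

We construct points $z_t\in z+V_t$, nested flats $F_t=z_t+V_t^\perp$, and counters $h_t$, starting from $z_0=z$ and $h_0=1$. The rule will know $F_t$, that is, $\Pi_tz_t$, although it does not know $z_t$. A unit with $w_l^t\neq0$ cuts $F_t$ in a hyperplane, from which $z_t$ has signed distance
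$$\beta^t_l=\langle v^t_l,z\rangle+o^t_l,\qquad o^t_l=\frac{\langle w_l,\Pi_tz_t\rangle+b_l}{|w^t_l|}.\tag{10}$$
Call this unit *live* if the units that cut $F_t$ in the same hyperplane are not evenly divided between the two orientations. The units that are not live contribute a constant to $f$ on $F_t$. The rule knows this constant, the live units, and the offsets $o^t_l$.

At step $t+1$, with $j=j_{t+1}$, there are two cases.

- If $j$ is live and $|\beta^t_j+\varepsilon_{t+1}|\le2\kappa/\sqrt{h_t}$, we declare a *hit*. Put $z_{t+1}=z_t-\beta^t_ju_{t+1}$ and $h_{t+1}=h_t+1$. Then $F_{t+1}$ is the hyperplane in which unit $j$ cuts $F_t$.
- Otherwise put $z_{t+1}=z_t+\varepsilon_{t+1}u_{t+1}$ and $h_{t+1}=h_t$. Then $F_{t+1}$ is obtained by fixing the coordinate along $u_{t+1}$ at its measured value. If $u_{t+1}=0$, nothing changes.

By (10) the rule can tell which case holds, and in both cases it knows the new flat.

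We claim that
$$yf\ge h_t\quad\text{on }F_t\cap B.\tag{11}$$
Only a hit needs attention. Near a generic point of $F_{t+1}\cap B$, the values of $f$ on the two sides of $F_{t+1}$ within $F_t$ differ from its value at the point by $+a$ and $-a$. Here $a$ is a nonzero integer, because $j$ is live. Both sides satisfy (11), so $yf\ge h_t+1$ at the point. The bound extends from generic points to all of $F_{t+1}\cap B$.

Except with probability $o(1)$, every $|\varepsilon_t|$ is at most $\kappa/\sqrt T$. A hit then moves the point by at most $3\kappa/\sqrt{h_t}$. The moves are orthogonal, so for all $t$,
$$|z_t-z|^2\le9\kappa^2(1+\ln T)+\kappa^2\le\gamma^2/4.\tag{12}$$

Let $N_t$ be the number of live units with $|\beta^t_l|\le\kappa/\sqrt{h_t}$. Given the past, step $t+1$ is a hit with probability at least $N_t/(2k)$. The sum of $1/h_t$ over the hits is at most $1+\ln T\le L$. Therefore
$$\mathbb E\sum_{t<T}\frac{N_t}{h_t}\le2kL.$$
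Choose $\tau$ independently and uniformly from $\{0,\dots,T-1\}$, and put $A=40Lk^{1/4}$. By Markov's inequality, $N_\tau\le Ah_\tau$ with probability at least $0.95$. Condition on a first stage in which this inequality and (12) hold.

*Second stage.* Omit the superscript $\tau$, and let $h$ be the power of two with $h_\tau\le h<2h_\tau$. Call a live unit *near* if $|\beta_l|\le\kappa/\sqrt h$, and *far* otherwise. There are at most $Ah$ near units. With $f_0$ denoting the known constant, define
$$\Phi(Z)=f_0+\sum_{l\text{ live}}\mathrm{sg}(\beta_l+\langle v_l,Z\rangle),\qquad s_0^2(h)=\frac{\kappa^2}{10Lh},\qquad s_1^2(h)=\frac{s_0^2(h)}A.$$
Normal noise of variance at most $s_0^2(h)$ changes the sign of a far unit with probability at most $2k^{-5}$.

Let $Z\sim N(0,s^2I)$ with $s\le s_1(h)$, and let $Z'$ be its projection onto the span of the near directions $v_l$. Except with probability $O(k^{-4})$, neither $Z$ nor $Z'$ changes a far unit, and $|Z'|^2\le10LAhs^2\le\kappa^2<\gamma^2/4$. In that case (11) and (12) give
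$$y\Phi(Z)=y\Phi(Z')=yf(z_\tau+Z')\ge h/2.\tag{13}$$

Put $h_*=1000A$. To handle $h\le h_*$, measure all $k$ coordinates of $z$ with variance $s_1^2(h_*)$. This costs $O(L^4k^{3/2}/\gamma^2)$ and reveals $z+Z$. By (10) the rule can compute $\Phi(Z)$, and by (13) its sign is $y$ with probability $1-o(1)$.

To handle $h>h_*$, put $p_0=\min(1,1000k/h^2)$ and $p_1=h_*/h$. Select each unit independently for a first sample with probability $p_0$, and for a second sample with probability $p_1$. Let $I_l$ and $I'_l$ be the indicators. For a unit in the first sample, make one measurement in direction $v_l$ with variance $s_0^2(h)$. For a unit in the second sample, make two, with variances $s_1^2(h)$ and $s_0^2(h)$. The rule outputs the sign of
$$\hat\Phi=f_0+\sum_{l\text{ live}}\left[\frac{I_l}{p_0}\,\mathrm{sg}(\beta_l+s_0\xi_l)+\frac{I'_l}{p_1}\Bigl(\mathrm{sg}(\beta_l+s_1\xi'_l)-\mathrm{sg}(\beta_l+s_0\xi''_l)\Bigr)\right],$$
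where the $\xi$'s are the independent standardized noises.

The mean of $\hat\Phi$ is $\mathbb E\Phi(Z)$ for $s=s_1(h)$. Since $\Phi$ varies by at most $2k$, (13) gives $y\,\mathbb E\hat\Phi\ge h/3$.

If $p_0<1$, the first terms have total variance at most $k/p_0=h^2/1000$. If $p_0=1$, only the near units contribute more than $o(1)$, and the total is at most $Ah+o(1)\le h^2/1000+o(1)$. The second terms have total variance at most $4Ah/p_1+o(1)=4h^2/1000+o(1)$. So $\mathrm{Var}\,\hat\Phi\le6h^2/1000$, and by Chebyshev's inequality the sign is wrong with probability at most $0.054$.

The value of $h$ depends on $z$, so the list includes these measurements for every power of two between $h_*$ and $2T$. Since $p_0h\le\sqrt{1000k}$ and $p_1h=h_*$, each of these $O(L)$ values has expected cost $O(L^4k^{3/2}/\gamma^2)$. The seed consists of the $j_t$, $\tau$ and the indicators. The total failure probability is at most $0.05+0.054+o(1)$. □

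**Proof:** (of Theorem 12, upper bound) We may assume that $k$ is large. Let $x_1,\dots,x_m$ be $\gamma$-shattered. By appending a coordinate that the networks ignore, we may assume $|x_i|=1$. For each labelling fix a committee $g_0(Ux)$ that achieves it, as in (3). Let $Y$ be a uniformly random labelling, and draw an independent seed for Lemma 14.

For each measurement on the list for $g_0$, with direction $v$ and variance $s^2$, form the vector $U^\top v+s\Gamma$, where $\Gamma$ is a fresh standard normal vector. Let $\mathcal M$ be the collection of these vectors. Their inner products with $x_i$ are exactly the required measurements of $Ux_i$. So the rule produces predictions $\hat Y_i$ with $\Pr(\hat Y_i=Y_i)\ge3/4$. By Fano's inequality and the independence of the $Y_i$, the mutual information satisfies $I(Y;\hat Y)\ge cm$.

The relative entropy of $N(U^\top v,s^2I)$ with respect to $N(0,s^2I)$ is at most $s^{-2}/2$. Hence $I(Y;\mathcal M\mid\text{seed})$ is at most half the expected cost. If $\hat Y$ takes at most $J$ values once $\mathcal M$ and the seed are fixed, it follows that
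$$cm\le\frac{Ck^{3/2}\ln^5k}{\gamma^2}+\ln J.\tag{14}$$

It remains to bound $J$, which accounts for the rule's knowledge of $g_0$. Fix $\mathcal M$ and the seed, so that all measured values are constants. Fix also $b_0$ and, for each $t$, which of the $v^t_l$ are zero, equal or opposite. There are $\exp(O(kT\ln k))$ choices for these data.

Treat the $O(kT)$ numbers $\langle w_l,u_t\rangle$, $b_l$ and $1/|w^t_l|$ as free real parameters. The coordinate of $z_{t+1}$ along $u_{t+1}$ is either a measured value or $-o^t_j$. So, for a given history of hits, every offset in (10) is a polynomial of degree $O(T)$ in the parameters. Liveness is determined by which of the polynomials $o^t_l\pm o^t_{l'}$ vanish, and the next hit by two further signs. There are $O(mT2^Tk^2)$ such polynomials over all points, times and histories. By Lemma 4, the histories and live sets of all $m$ points take at most $\exp(O(kT(T+\ln m)))$ values.

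Once these are fixed, the predictions are determined by the signs of $O(mk)$ further polynomials of degree $O(T)$: the inputs of the units with $w_l^\tau=0$, and the arguments of $\mathrm{sg}$ in $\Phi$ or $\hat\Phi$. These involve $O(k^2)$ parameters, including the coordinates of the $v^\tau_l$. A second use of Lemma 4 gives
$$\ln J\le C\bigl(k^{5/2}+k^2\ln m\bigr).$$
Substituting in (14) and solving for $m$ completes the proof. □

## 5 Discussion

Theorems 1, 2, 8, 11 and 12 combine as follows.

**Theorem 15** *Fix $\ell\ge2$. Let $k$ be large, $\gamma\le1/8$, $n\ge k^2+k/\gamma^2$ and $\epsilon\le c$. Consider distributions on the unit ball for which some network in the class has margin $\gamma$ almost surely, and require error at most $\epsilon$ with probability $0.99$. The following hold up to powers of $\ln(k/(\gamma\epsilon))$.*

1. *For $G(n,k,\ell)$ and for $\mathrm{Maj}(n,k)$, the number of examples needed for every network with $\hat{\mathrm{er}}^\gamma_S=0$ to succeed is $(k^3+k^2/\gamma^2)/\epsilon$.*
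2. *For $G(n,k,\ell)$, fitting the examples with margin $\gamma$ and then projecting the first layer succeeds with $k^2/(\gamma^2\epsilon)$ examples. If $\ell\ge3$, every algorithm needs $k^{2-o(1)}/(\gamma^2\epsilon)$.*
3. *For $\mathrm{Maj}(n,k)$ and $\gamma\le k^{-1/2}$, the best algorithm needs $k^{3/2}/(\gamma^2\epsilon)$ examples, and that many suffice.*

It is useful to read these as parameter counts with an effective input dimension. That dimension is $1/\gamma^2$ for a single unit, $\sqrt k/\gamma^2$ for a committee at small margins, and essentially $k/\gamma^2$ for three or more layers. In high dimension, committees and three-layer networks have the same number of parameters to leading order, so the difference between them is invisible to (2).

The results also separate Bartlett's two notions of margin. When the weights are small, the network output varies slowly, and a large output at one point constrains the classifier nearby. The distance to the boundary gives no such regularity at unseen points. A network can keep its boundary far from every training example and still place thin regions of the wrong class on the test examples. At constant margin this costs a factor of about $k$ in sample size, which the random projection recovers.

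## 6 Further Work

The proof of Lemma 14 uses the fact that every hit increases the majority by an amount comparable to the weight of any unit. It does not apply to arbitrary real output weights, or to two-layer rectified networks. We expect the exponent $3/2$ for all two-layer threshold networks, but have proved only that it lies between $3/2$ and $2$.

The term $k^{5/2}$ in Theorem 12 pays for describing the arrangement of hyperplanes exactly. Removing it would extend Theorem 15(3) to larger margins.

Lemma 6 relies on the units being piecewise linear, and the right replacement for the term $k^3$ for sigmoid networks is open. Finally, all the results here concern sample size. They do not provide an efficient algorithm for finding a network with a given margin.

## References

[1] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

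[2] R. I. Arriaga and S. Vempala. An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*, 63:161–182, 2006.

[3] Y. Ashlagi, R. Livni, S. Moran, and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

[4] P. L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, 44(2):525–536, 1998.

[5] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20, 2019.

[6] S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. In *NeurIPS*, 2021.

[7] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. In *COLT*, 2024.

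[8] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

[9] A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. In *ALT*, 2024.

[10] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82:247–261, 1989.

[11] G. F. Elsayed, D. Krishnan, H. Mobahi, K. Regan, and S. Bengio. Large margin deep networks for classification. In *NeurIPS*, 2018.

[12] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.

[13] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[14] N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. In *COLT*, 2018.

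[15] L.-A. Gottlieb, E. Kaufman, A. Kontorovich, and G. Nivasch. Learning convex polytopes with margin. In *NeurIPS*, 2018.

[16] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. In *FOCS*, 2012.

[17] R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. In *NeurIPS*, 2023.

[18] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

[19] O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

[20] J. Sokolić, R. Giryes, G. Sapiro, and M. R. D. Rodrigues. Robust large margin deep neural networks. *IEEE Transactions on Signal Processing*, 65(16):4265–4280, 2017.

[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

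[22] V. N. Vapnik. *Estimation of Dependences Based on Empirical Data.* Springer, 1982.

[23] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[24] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

[25] S. Yekhanin. Locally decodable codes. *Foundations and Trends in Theoretical Computer Science*, 6(3):139–255, 2012.

[26] T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550, 2002.
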